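# A Short Proof of the Logarithmic Iteration Bound for the $L_2-L_p$ Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, He and He gave an algorithm for minimizing a convex quadratic plus an $L_p$ penalty, $0<p<1$, over the nonnegative orthant. If the objective is nonnegative and the initial level set is bounded, it finds an $\epsilon$-KKT point in $O(\log\epsilon^{-1})$ iterations, with a constant depending on the data and the starting point. We give a short, self-contained proof. It writes their potential as a minimum over multipliers, so that contraction follows from keeping the old multiplier and expanding one square. The step sizes and the contraction rate are the original ones. Two constants in the preprint statement are corrected, and examples show that the statement fails without these corrections.

**Keywords** Nonconvex optimization · Bridge regression · Regularized gap function · Complexity analysis

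**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

The subject of this paper is the problem

$$\begin{aligned}\text{Minimize}\quad & h(x)=\tfrac12x^TQx+a^Tx+c+\lambda\sum_i x_i^p\\ \text{Subject to}\quad & x\ge0,\end{aligned}\tag{1}$$

where $Q\in R^{n\times n}$ is symmetric, $0\preceq Q\prec\beta I$, $\lambda>0$ and $0<p<1$. Taking $\frac12\|Ax-b\|^2$ as the quadratic part gives the nonnegative $L_2-L_p$ problem of bridge regression.

Chen et al. [2] prove that global $L_2-L_p$ minimization is strongly NP-hard, which makes approximate KKT points the natural target. Potential reduction reaches such points in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations for quadratic programs (Ye [10]) and for linearly constrained $L_p$ minimization (Ge et al. [6]). For objectives containing both terms, Bian et al. [1] reach scaled stationary points in $O(\epsilon^{-2})$ first order or $O(\epsilon^{-3/2})$ second order iterations.

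Ge, He and He [5] obtain $O(\log\epsilon^{-1})$ for problem (1). Each step of their algorithm deletes a coordinate, lowers $h$ by a constant, or contracts a potential. Most of their proof, the only one we know, concerns the contraction. It compares the minimizers of two successive subproblems, splits the new potential into separately estimated parts, and calls on three appendix lemmas. A further lemma links the potential to the KKT conditions.

We replace this part of the analysis. The potential is the minimum, over all multipliers, of a KKT residual. A small potential therefore certifies an approximate KKT point at once. Moreover, *any* multiplier bounds the potential at the next iterate, so the next subproblem need not be examined. The current multiplier already gives the contraction rate of [5], over the whole range of step sizes allowed there. Under the two assumptions of [5], a nonnegative objective and a bounded level set, this yields their main theorem.

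The algorithm, the arguments for the first two kinds of step, and the final count are due to [5], and we give them in condensed form. The deletion threshold goes back to Chen et al. [3]. The potential is the regularized gap function of Fukushima [4], who used the same search direction to decrease it for strongly monotone variational inequalities; see [8] for a recent use of gap functions in nonconvex optimization. The minimum formula is ordinary quadratic programming duality, familiar from bundle methods [7, Ch. XV]. We also recall a residual-plus-complementarity merit function in the work of Pshenichnyi and Kalzhanov [9]. Our contribution is the use of this formula to shorten the analysis of [5].

All references to [5] are to the preprint; we have not compared the journal text. Its statement needs two corrections.

- The factor $\lambda$ is lost in its expansion (10), and hence in its constants $\tau$ and $M$. We restore it.
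- Its stopping tolerance $\epsilon^2/(2\beta)$ can be too large when $\epsilon>2\beta$. We use $\min\{\epsilon,\epsilon^2/(2\beta)\}$.

The Appendix gives a counterexample for each uncorrected version. When $\lambda\ge1$ and $\epsilon\le2\beta$, neither correction is needed, and Theorem 1 covers every parameter choice printed in [5].

Section 2 describes the potential and the algorithm. Section 3 proves the iteration bound. Section 4 carries the proof over to bounded polyhedra on which small entries can be removed.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $Q_i$ is the $i$th row of $Q$, and $e_i$ is the $i$th unit vector. Vector inequalities are entrywise, and $supp(x)=\{i\mid x_i\neq0\}$.

## 2 The 3-Criterion Algorithm and Its Potential

Fix a starting point $x^0\ge0$. The assumptions and the notion of solution are those of [5].

**Assumption 1** *$h(x)\ge0$ for all $x\ge0$.*

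**Assumption 2** *There is $\gamma>0$ such that $\|x\|_\infty\le\gamma$ whenever $x\ge0$ and $h(x)\le h(x^0)$.*

**Definition 1** A point $x\ge0$ is an *$\epsilon$-KKT point* of (1) if some $y\ge0$ satisfies

$$\|[\nabla h(x)-y]_{supp(x)}\|\le\epsilon,\qquad x^Ty\le\epsilon.\tag{2}$$

For $x>0$ the potential, written $\Delta L(x)$ in [5], is

$$\Delta(x)=\max_{v:\ x+v\ge0}\Big\{-\nabla h(x)^Tv-\frac\beta2\|v\|^2\Big\}\ \ge0.\tag{3}$$

If $x$ has zero entries, $\Delta(x)$ is computed on $supp(x)$, and $\Delta(0)=0$. The maximizer $d$ in (3) has entries $d_i=-\min\{x_i,[\nabla h(x)]_i/\beta\}$.

Since $h-\frac\beta2\|\cdot\|^2$ is concave on the orthant, $h(x+v)\le h(x)+\nabla h(x)^Tv+\frac\beta2\|v\|^2$ whenever $x+v\ge0$. Taking $v=td$ and using $t^2\le t$ gives

$$h(x+td)\le h(x)-t\Delta(x)\qquad(0\le t\le1).\tag{4}$$

In particular, $t=1$ and Assumption 1 give $\Delta(x)\le h(x)$.

Put $y=\nabla h(x)+\beta d$. The formula for $d$ shows that

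$$y\ge0,\qquad y^T(x+d)=0.\tag{5}$$

**Lemma 1** *For $x>0$,*

$$\Delta(x)=\min_{w\ge0}\Big\{x^Tw+\frac1{2\beta}\|\nabla h(x)-w\|^2\Big\}=x^Ty+\frac\beta2\|d\|^2.\tag{6}$$

*Hence any $x\ge0$ with $\Delta(x)\le\eta:=\min\{\epsilon,\epsilon^2/(2\beta)\}$ is an $\epsilon$-KKT point.*

*Proof* Let $w\ge0$ and $x+v\ge0$. Adding $w^T(x+v)\ge0$ and completing the square, we get

$$\begin{aligned}-\nabla h(x)^Tv-\frac\beta2\|v\|^2&\le x^Tw-(\nabla h(x)-w)^Tv-\frac\beta2\|v\|^2\\&\le x^Tw+\frac1{2\beta}\|\nabla h(x)-w\|^2.\end{aligned}$$

Both inequalities are equalities at $(v,w)=(d,y)$, which proves (6). For the last claim, apply (6) on $supp(x)$ and extend $y$ by zeros. Both terms in the minimum are nonnegative, so at $w=y$ each is at most $\eta$. This gives (2). □

The algorithm has positive parameters $L,\tau,s$. Together with auxiliary numbers $\nu,\delta\in(0,1)$, they are chosen once so that

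$$\lambda L^{p-1}\ge n\gamma\|Q_i\|+|a_i|\quad\text{for all }i,\tag{7a}$$

$$M:=\lambda\kappa L^p-\tfrac12\tau n\gamma^2>0,\tag{7b}$$

$$s\le\nu,\qquad s\mu\le\tau-\tfrac12\delta\beta,\tag{7c}$$

where

$$\kappa=\frac{p(1-p)(2-p)(3-p)}{4!},\qquad\rho=\lambda p(1-p)[L(1-\nu)]^{p-2},\qquad\mu=\frac\beta2+\frac{\rho^2+\|\beta I-Q\|^2}{\beta}.$$

To meet these conditions, fix $\nu$ and take $L,\tau,\delta,s$ small enough, in that order. None of them depends on $\epsilon$.

**Algorithm 1** (Ge, He and He [5]) Start from $x=x^0$. While $\Delta(x)>\eta$, replace $x$ by the point $x^+$ below. Then return $x$.

- **Case 1:** $x_i\le L$ for some $i$. Set $x^+=x-x_ie_i$ and delete coordinate $i$ from the problem.
- **Case 2:** all $x_i>L$, and $d^T\nabla^2h(x)d\le\tau\|d\|^2$. Let $\zeta=\max\{t\mid x\pm td\ge0\}$, and let $x^+$ minimize $h$ over the two points $x\pm\zeta d$.
- **Case 3:** all $x_i>L$, and $d^T\nabla^2h(x)d>\tau\|d\|^2$. Set $x^+=x+sd$.

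In Case 2 the number $\zeta$ is finite, because $\Delta(x)>0$ forces $d\ne0$.

Deleting a coordinate replaces $Q$ by a principal submatrix. This preserves $0\preceq Q\prec\beta I$ and both assumptions, and it increases none of $n$, $\|Q_i\|$ and $\|\beta I-Q\|$. The estimates below therefore hold in every reduced problem with the original constants.

## 3 Computational Complexity Analysis

We prove one estimate for each case and then count the steps.

**Lemma 2** *In Case 1, if $\|x\|_\infty\le\gamma$, then $h(x^+)\le h(x)$.*

*Proof* Since $Q_{ii}\ge0$ and $x_i^p\ge L^{p-1}x_i$, condition (7a) gives

$$\begin{aligned}h(x)-h(x^+)&=x_i(Q_ix^++a_i)+\tfrac12Q_{ii}x_i^2+\lambda x_i^p\\&\ge x_i\big(\lambda L^{p-1}-n\gamma\|Q_i\|-|a_i|\big)\ge0.\qquad\square\end{aligned}$$

In Case 2 the decrease comes from the fourth order term of the penalty.

**Lemma 3** *In Case 2, if $\|x\|_\infty\le\gamma$, then $h(x^+)\le h(x)-M$.*

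*Proof* The coefficients $\binom p{2j}$, $j\ge1$, are all negative. The binomial series thus gives, for $|t|<1$ and by continuity for $|t|=1$,

$$\tfrac12\big[(1+t)^p+(1-t)^p\big]\le1-\tfrac12p(1-p)t^2-\kappa t^4.$$

Let $u=\zeta d$ and $t_i=u_i/x_i$. By the choice of $\zeta$ we have $\max_i|t_i|=1$, so $\|u\|^2\le n\gamma^2$. Hence

$$\begin{aligned}h(x^+)\le\frac{h(x+u)+h(x-u)}2&\le h(x)+\tfrac12u^T\nabla^2h(x)u-\lambda\kappa\sum_ix_i^pt_i^4\\&\le h(x)+\tfrac12\tau n\gamma^2-\lambda\kappa L^p=h(x)-M.\qquad\square\end{aligned}$$

In Case 3 we apply (6) at the new point with the old multiplier $y$.

**Lemma 4** *In Case 3, $h(x^+)\le h(x)$ and $\Delta(x^+)\le(1-s\delta)\Delta(x)$.*

*Proof* The first claim follows from (4). For $0\le t\le s$ we have $x+td\ge(1-t)x>0$. Consequently the positive definite matrix

$$B(t):=\beta I-\nabla^2h(x+td)=(\beta I-Q)+\lambda p(1-p)\,\mathrm{diag}\big((x_i+td_i)^{p-2}\big)$$

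satisfies $B(t)\preceq(1-t)^{-2}B(0)$. Since $t\le\nu$ and $x_i>L$, it also satisfies $\|B(t)\|\le\|\beta I-Q\|+\rho$.

Let $B$ be the average of $B(t)$ over $[0,s]$. The average of $(1-t)^{-2}$ is $(1-s)^{-1}$, so the test for Case 3 and the definition of $\mu$ give

$$(1-s)\,d^TBd\le d^TB(0)d\le(\beta-\tau)\|d\|^2,\qquad\frac{\|B\|^2}{2\beta}\le\mu-\frac\beta2.\tag{8}$$

By (5) and $\nabla h(x^+)=\nabla h(x)+s(\beta I-B)d$,

$$(x^+)^Ty=(1-s)x^Ty,\qquad\nabla h(x^+)-y=-(1-s)\beta d-sBd.\tag{9}$$

Now take $w=y$ in (6) at the point $x^+$, expand the square, and use (8):

$$\begin{aligned}\Delta(x^+)&\le(1-s)x^Ty+\frac1{2\beta}\|(1-s)\beta d+sBd\|^2\\&\le(1-s)x^Ty+\Big[(1-s)^2\frac\beta2+s(\beta-\tau)+s^2\Big(\mu-\frac\beta2\Big)\Big]\|d\|^2\\&=(1-s)x^Ty+\Big[\frac\beta2-s(\tau-s\mu)\Big]\|d\|^2.\end{aligned}$$

By $\delta<1$ and (7c), this is at most $(1-s\delta)\big(x^Ty+\frac\beta2\|d\|^2\big)=(1-s\delta)\Delta(x)$. □

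The main theorem of [5] follows.

**Theorem 1** *Suppose that Assumptions 1 and 2 and conditions (7a)–(7c) hold. For $\epsilon\in(0,1)$ let $\eta=\min\{\epsilon,\epsilon^2/(2\beta)\}$ and*

$$\theta=\left\lceil\frac{\ln(h(x^0)/\eta)}{-\ln(1-s\delta)}\right\rceil,$$

*with $\theta=1$ if $h(x^0)\le\eta$. Then Algorithm 1 returns an $\epsilon$-KKT point of problem (1) after at most*

$$\Big(n+\Big\lfloor\frac{h(x^0)}M\Big\rfloor+1\Big)\,\theta\tag{10}$$

*steps. For fixed data, starting point and parameters, this is $O(\log\epsilon^{-1})$ as $\epsilon\to0$.*

*Proof* By induction, Lemmas 2–4 and Assumption 2 show that $h$ never increases and that every iterate has $\|x\|_\infty\le\gamma$. Case 1 occurs at most $n$ times. By Lemma 3 and Assumption 1, Case 2 occurs at most $\lfloor h(x^0)/M\rfloor$ times.

Suppose the algorithm takes as many steps as (10), and cut these into consecutive blocks of length $\theta$. Some block then consists of Case 3 steps only. At its start $\Delta(x)\le h(x)\le h(x^0)$. At its end Lemma 4 gives $\Delta(x)\le(1-s\delta)^\theta h(x^0)\le\eta$, so the algorithm stops there. By Lemma 1, the output is an $\epsilon$-KKT point. □

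**Remark:** For $\epsilon\le2\beta$ the numerator of $\theta$ is $\ln(2\beta h(x^0)/\epsilon^2)$, as in [5], whose proof gives (10) with $\theta+1$ in place of $\theta$. The statement of Theorem 1 in [5] prints a product of the two logarithms, a misprint for the quotient in its proof.

## 4 The Case with Linear Constraints

The same proof applies to minimizing $h$ over $F=\{x\ge0\mid Ax=b\}$, starting from $x^0\in F$.

**Assumption 3** *For some $\gamma>0$, every $x\in F$ satisfies $h(x)\ge0$ and $\|x\|_\infty\le\gamma$.*

**Assumption 4** *There are $L>0$ and a procedure which, given $x\in F$ with an entry in $(0,L]$, returns $x'\in F$ with $supp(x')\subsetneq supp(x)$ and $h(x')\le h(x)$.*

Assumption 4 is the removal hypothesis of [5, Theorem 2], stated so that it applies to every reduced problem. It replaces (7a) and Lemma 2.

**Definition 2** A point $x\in F$ is an *$\epsilon$-KKT point* if, after restriction to $supp(x)$, some $\pi$ satisfies $\nabla h(x)-A^T\pi\ge0$ and $x^T(\nabla h(x)-A^T\pi)\le\epsilon$.

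Algorithm 1 is adapted in three places.

- The constraint $Av=0$ is added to (3).
- Case 1 deletes a zero coordinate, first calling the procedure if there is none.
- The tolerance is $\eta=\alpha\epsilon/2$, where $\alpha=\min\{1,\epsilon/(n\beta\gamma^2)\}$.

**Theorem 2** *Under Assumptions 3 and 4 and conditions (7b) and (7c), the adapted algorithm returns an $\epsilon$-KKT point within the number of steps (10), computed with this $\eta$.*

*Proof* The optimality conditions of the new subproblem give $\nabla h(x)+\beta d=y+A^T\pi$, with $y$ satisfying (5). Since $Av=0$, the proof of Lemma 1 gives

$$\Delta(x)=\min_{w\ge0,\ \pi'}\Big\{x^Tw+\frac1{2\beta}\|\nabla h(x)-A^T\pi'-w\|^2\Big\}=x^Ty+\frac\beta2\|d\|^2.$$

Steps along $\pm d$ preserve $Ax=b$, so (4) and Lemma 3 are unchanged. In Lemma 4 we keep the pair $(y,\pi)$, and (9) holds with $\nabla h(x^+)-A^T\pi-y$ as the residual. The count in Theorem 1 then shows that the algorithm stops within (10) steps.

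It remains to check the output $x$, which we do as in [5, Lemma 6]. Restrict the problem to $supp(x)$. For feasible $z$, take $v=\alpha(z-x)$ in (3). Since $\|z-x\|^2\le n\gamma^2$,

$$\nabla h(x)^T(x-z)\le\eta/\alpha+\tfrac12\alpha n\beta\gamma^2\le\epsilon.$$

Linear programming duality gives $\hat\pi$ with $A^T\hat\pi\le\nabla h(x)$ and $b^T\hat\pi=\min_z\nabla h(x)^Tz$, the minimum being over feasible $z$. As $Ax=b$, this $\hat\pi$ satisfies Definition 2. □

## Appendix

These examples justify the two corrections made in Section 1. The proofs above do not use them.

**Example 1 (the factor $\lambda$).** In place of (7b), the preprint [5] requires $0<\tau<2\kappa L^p/(n\gamma^2)$. Under this condition the algorithm can cycle. Let

$$\sigma=\tfrac14+\tfrac{\sqrt2}8,\qquad\phi(t)=\tfrac12\big(t-\tfrac32-\sigma\big)^2+\sqrt t,\qquad h(x)=\lambda\big(\phi(x_1)+\phi(x_2)\big),$$

with $\beta=2\lambda$ and $x^0=(1,2)$. Assumption 2, condition (7a) and the printed condition on $\tau$ do not depend on $\lambda$ here. Fix admissible $\gamma$, $L<1$ and $\tau$, and then take $0<\lambda\le\tau$. Since $\nabla^2h\preceq\lambda I$, Case 2 applies at $x^0$.

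From $\phi'(1)=-\sigma$ and $\phi'(2)=\sigma$ we get $d=\frac\sigma2(1,-1)$, so the two candidates are $(2,1)$ and $(0,3)$. The first is chosen, because

$$\phi(0)+\phi(3)-\phi(1)-\phi(2)=1+\sqrt3-\sqrt2>0.$$

By symmetry the next step returns to $(1,2)$. Both points have $\Delta=\lambda\sigma^2/2$ and a gradient entry equal to $-\lambda\sigma$. For $\epsilon<\lambda\sigma$, the algorithm never stops and never visits an $\epsilon$-KKT point.

**Example 2 (the stopping tolerance).** Let $n=1$, $h(x)=\sqrt x$, $\beta=1/400$, $\epsilon=1/10$ and $x^0=4$. Then $\Delta(x^0)\le h(x^0)=2=\epsilon^2/(2\beta)$, so the printed test accepts $x^0$. However, $|h'(4)-y|\le\epsilon$ forces $y\ge3/20$, and then $x^0y\ge3/5>\epsilon$. Thus $x^0$ is not an $\epsilon$-KKT point.
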